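\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\loss}{\mathsf{b}_N}

\begin{document}

\title{The Price of Collusion in Analog Lagrange Coded Computing with a Secret Random Share Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Analog Lagrange Coded Computing (ALCC), the responses of $N$ workers form a noisy codeword of a Discrete Fourier Transform (DFT) code of dimension $K$. Correcting $A$ Byzantine workers by minimum distance requires $N\ge K+2A$. We determine how this requirement, and the accuracy of decoding, depend on the capacity of the channel over which these workers collude. The master assigns the shares by a secret random permutation. The Byzantine workers are fixed beforehand, know the data, and may agree on any randomized strategy. After the assignment, a leader who sees the permutation broadcasts $c$ bits to them. Precision noise is bounded but otherwise adversarial. Let $K/N\to R\in(0,1)$ and $A/N\to\delta$, with $(1-R)/2<\delta<\min\{1/2,1-R\}$, and let
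\[
\rho^*=h(\delta)-(1-R)-R\,h\!\left(\frac{2\delta-1+R}{2R}\right),
\]
where $h$ is the binary entropy. For $c\le(\rho^*-\eps)N$, the best decoder recovers the codeword with a loss of $\Theta(c+\log N)$ bits of precision. For $c\ge(\rho^*+\eps)N$, no finite accuracy is achievable, with the DFT code or with any other public linear code. Below this range of $\delta$ the loss is $\Theta(\log N)$ for every $c$, and above it decoding is impossible even for $c=0$. In particular, at constant rates and against $O(\log N)$ bits of collusion, $(1+\eps)\max\{K+A,2A\}$ workers suffice, with polynomial noise amplification and a polynomial number of real operations. The main tool is a noise-tolerant list-recovery theorem for DFT codes, which holds up to capacity for well-spread agreement sets.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Coded computing lets a master evaluate a function on a batch of inputs using workers that may be slow, curious or malicious. For a polynomial function, Lagrange Coded Computing (LCC) \cite{lcc} arranges that the responses form a Reed--Solomon codeword over a finite field. Analog Lagrange Coded Computing (ALCC) \cite{alcc} carries the construction to the complex numbers, so that workers can use floating-point arithmetic. Every response then contains some precision noise, and the master has to separate this noise from deliberate errors.

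Borah and Harshan \cite{robust,isit} made ALCC robust by observing that its responses form codewords of a Discrete Fourier Transform (DFT) code. With $N$ workers and code dimension $K$, their decoders handle up to $\lfloor (N-K)/2\rfloor$ Byzantine workers. They also gave these workers a \emph{colluding channel} of limited capacity, on which a leader sends either a complete sparsity pattern for the errors or a single parameter. They showed that such coordination can exploit precision noise.

\subsection{Motivation}

The attacks in \cite{robust} are designed against one localization rule, and they use a surrogate for its error rate. This leaves the basic questions about the colluding channel open.
\begin{enumerate}
\item How much accuracy can $c$ bits of collusion destroy when both the attack and the decoder are optimal?
\item The condition $N\ge K+2A$ guards against $A$ workers who jointly imitate a second codeword. Is it still needed when they cannot coordinate freely?
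\item If it is not, how many bits of collusion make it necessary again?
\end{enumerate}

These questions are meaningful only if the Byzantine workers have something to learn after the job starts, since otherwise they can prepare the worst error vector in advance. ALCC already offers a suitable secret. The master may match shares to workers by any of the $N!$ bijections \cite{robust}. We let it draw this bijection at random and keep it hidden, and we change nothing else in the encoder.

\subsection{Contributions}

We answer the three questions asymptotically, for $K/N\to R$ and $A/N\to\delta$ with $R,\delta\in(0,1)$. Throughout, the assignment is secret and uniform, the Byzantine workers are chosen independently of it, and there are no stragglers. Accuracy refers to the recovery of an arbitrary codeword under bounded noise. Theorem~\ref{thm:main} collects the main statements.

1) For $(1-R)/2<\delta<\min\{1/2,1-R\}$, we find the exact collusion threshold. Decoding is possible below $\rho^*(R,\delta)$ broadcast bits per worker and impossible above it. The converse holds for every public linear code, so the DFT code is optimal in this respect (Sections~\ref{sec:decoding} and~\ref{sec:attacks}).

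2) In the same range of $\delta$, and for $c\le(\rho^*-\eps)N$, we show that the optimal loss of precision is $\Theta(c+\log N)$ bits. For $\delta<(1-R)/2$ it is $\Theta(\log N)$, however much the workers communicate.

3) For $\delta<\min\{1/2,1-R\}$ and $c=O(\log N)$, we give a decoder with polynomial noise amplification that uses a polynomial number of real operations. It decodes a single codeword, assumes no distribution on the error values, and does not estimate the number of errors (Section~\ref{subsec:local}).

4) We prove a stable list-recovery theorem for DFT codes. The codewords that approximately match given short lists on a well-spread set of density above $R$ fall into at most $2^{\eps N}$ clusters of controlled diameter (Section~\ref{sec:list}).

\subsection{Novelty}

The closest work is \cite{robust,isit}, from which we take the DFT description and the leader with a limited channel. The later papers \cite{profiled,rbacc} treat profiled workers and Berrut coded computing with related error-correcting decoders. To our knowledge, no earlier work determines the Byzantine tolerance or the precision loss as a function of the collusion budget.

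Several other methods pass half the minimum distance; see Table~\ref{tab:compare}. Folded LCC \cite{flcc} uses list decoding and side information computed by the master. Decoders for interleaved codes \cite{bky,semi} need random values in some or all of the errors. A recent breakthrough list decodes Reed--Solomon codes over prime fields up to capacity \cite{bcpzz}; see also \cite{hks}. All of these concern exact agreement. Our Theorem~\ref{thm:list} has a much larger list than \cite{bcpzz} and needs a well-spread agreement set, but it tolerates noise, and its local form leads to the loss $O(c+\log N)$. Robust polynomial regression \cite{kkp} handles noise together with randomly placed adversarial outliers, using on the order of $K\log K$ samples.

Some of the ideas we use are known. Scrambling a code by a secret permutation goes back to Lipton \cite{lipton}. Langberg \cite{langberg} studied binary adversarial channels with limited knowledge of the transmitted word. The passage from list sizes to random errors appears in \cite{psw}. Lemma~\ref{lem:uncertainty} rests on the classical logarithmic integral \cite{koosis}, and Lemma~\ref{lem:bump} is a dimension count in the style of Landau \cite{landau}. The principle that a finitely valued sequence with a spectral gap can be predicted from its past is due to Szeg\H{o} and Helson; see \cite{bsw}. Lemma~\ref{lem:certificate} adapts it to unknown error positions and to values with no minimum separation.

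\begin{table}[ht]
\centering
\caption{Comparison with related decoding guarantees.}
\label{tab:compare}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Work} & \textbf{Noise} & \textbf{Errors} & \textbf{Requirement or output}\\
\hline
LCC \cite{lcc} & none & arbitrary & $N\ge K+2A$\\
Robust ALCC \cite{robust} & Gaussian & designed sparsity patterns & $N\ge K+2A$\\
Folded LCC \cite{flcc} & none & arbitrary & folding and side information\\
Interleaved codes \cite{bky,semi} & none & (partly) random values & several codewords\\
List decoding \cite{bcpzz} & none & arbitrary & outputs a list\\
Regression \cite{kkp} & bounded & random positions & $N$ of order $K\log K$\\
This work & bounded & random positions, $c$-bit collusion & exact threshold in $c/N$\\
\hline
\end{tabular}
\end{table}

\section{ALCC with a Colluding Channel of Limited Capacity}
\label{sec:model}

\subsection{Encoding and Distribution of Shares}

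The master wants $f(\mathbf X_1),\dots,f(\mathbf X_k)$ for a polynomial map $f$ of degree $D$. It forms a matrix polynomial $l(z)$ that interpolates the $k$ inputs and $t$ random masks at points $\beta_j$ of modulus $\beta$. The share with \emph{position} $i\in\Z_N$ is $l(e^{-2\pi\iota i/N})$, where $\iota^2=-1$. Each entry of $f(l(z))$ is a polynomial $p$ of degree less than $K=(k+t-1)D+1$. We decode one entry at a time, and identify the DFT code with the space of functions
\[
\CC=\{F(x)=p(e^{-2\pi\iota x/N}) : p\in\mathbb C[z],\ \deg p<K\}.
\]
Put $\|F\|=\max_{x\in\mathbb R}|F(x)|$ and $\|F\|_2^2=\frac1N\sum_{i\in\Z_N}|F(i)|^2$. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:norms}
\|F\|_2\le\|F\|\le\sqrt N\,\|F\|_2 .
\end{equation}
We also have
\begin{equation}
\label{eq:crude}
\|F\|\le 2^N\max_{i\in S}|F(i)|\qquad\text{whenever } S\subseteq\Z_N,\ |S|\ge K .
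\end{equation}
Indeed, the distances from one $N$th root of unity to all the others have product $N$. A Lagrange basis polynomial on $K$ of these roots therefore has denominator at least $N2^{K-N}$ in modulus, while its numerator is at most $2^{K-1}$ on the unit circle.

The master draws a uniformly random bijection $\psi$ from $\Z_N$ to the workers and sends share $i$ privately to worker $\psi(i)$. The shares themselves are those of ALCC, so its privacy guarantee is unaffected.

\subsection{Computation at the Workers}

The codeword $F$ and a set $\mathcal A$ of $A$ Byzantine workers are fixed before $\psi$ is drawn. We write $B=\psi^{-1}(\mathcal A)$ for the Byzantine positions. The master receives
\begin{equation}
\label{eq:received}
y_i=F(i)+E_i+P_i,\qquad E_i=0\ \text{ for } i\notin B,\qquad |P_i|\le\eta ,
\end{equation}
where $\eta>0$ is a known bound on the precision noise.

\begin{definition}
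\label{def:attack}
In a \emph{$c$-bit attack}, the Byzantine workers share a random seed of any length, independent of $\psi$. A leader who sees the seed and all of $\psi$ broadcasts a message $m\in\{0,1\}^c$. For $i\in B$, the error $E_i$ is a function of the seed, the message $m$, the identity $\psi(i)$ and the position $i$. The noise $(P_i)$ is any function of the seed and $\psi$ that satisfies \eqref{eq:received}. All these functions may depend on $F$, on $\mathcal A$ and on the decoder.
\end{definition}

Thus each Byzantine worker may know the data, the masks and its own evaluation point. The definition covers any broadcast protocol among these workers with a $c$-bit transcript, because the leader can simulate it. It also covers fewer than $A$ Byzantine workers, because some may add no error. The two explicit attacks of \cite{robust} draw their sparsity patterns and error values without reference to the positions, so here they are $0$-bit attacks.

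\subsection{Function Reconstruction}

A decoder sees $y$, $\psi$ and the parameters $N,K,A,c,\eta$, computes in exact arithmetic, and outputs $\hat F\in\CC$. By the maximum principle, the resulting error in the corresponding entry of each $f(\mathbf X_j)$ is at most $\max\{1,\beta\}^{K-1}\|\hat F-F\|$. The first factor is at most $e$ if $\beta\le1+1/N$.

\begin{definition}
The \emph{precision loss} $\loss(c)$ is the infimum of all $b$ for which some decoder achieves
\[
\Prob\big(\|\hat F-F\|\le 2^b\eta\big)\ge 2/3
\]
for every $F\in\CC$, every $\mathcal A$ and every $c$-bit attack. If there is no such $b$, then $\loss(c)=\infty$.
\end{definition}

By scaling, $\loss(c)$ does not depend on $\eta$. From now on $K/N\to R\in(0,1)$ and $A/N\to\delta\in(0,1)$, and all statements are for sufficiently large $N$. Implied constants may depend on $R$, $\delta$ and the other fixed parameters, but never on $N$ or $c$. With $h$ the binary entropy in bits, define for $(1-R)/2<\delta<1/2$
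\begin{equation}
\label{eq:rho}
\rho^*(R,\delta)=h(\delta)-(1-R)-R\,h\!\left(\frac{2\delta-1+R}{2R}\right).
\end{equation}
This is the mutual information $I(U;V)$ of two bits with $\Prob(U=1)=\delta$, $\Prob(V=1)=1-R$ and $\Prob(U=1\mid V=1)=1/2$. In particular, $0<\rho^*<1$.

\begin{theorem}
\label{thm:main}
In the model of this section, the following hold for every fixed $\eps>0$.
\begin{enumerate}
\item[(i)] If $\delta<(1-R)/2$, then $\loss(c)=\Theta(\log N)$ uniformly over all $c\ge0$.
\item[(ii)] If $(1-R)/2<\delta<\min\{1/2,1-R\}$, then
\[
\loss(c)=\begin{cases}\Theta(c+\log N),&0\le c\le(\rho^*-\eps)N,\\ \infty,& c\ge(\rho^*+\eps)N.\end{cases}
\]
\item[(iii)] If $\delta>\min\{1/2,1-R\}$, then $\loss(0)=\infty$.
\end{enumerate}
The upper bounds are attained with failure probability at most $1/N$. The decoders use $N^{O(1)}\log(2+\|y\|_\infty/\eta)$ real operations in case (i), and at most $2^{O(c)}$ times such a bound in case (ii).
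\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:local} gives the upper bound in (i), and the upper bound in (ii) for $c\le c_0N$, where $c_0>0$ is a constant. For $c>c_0N$ we have $N=O(c)$, and Theorem~\ref{thm:global} applies. All the lower bounds are in Theorem~\ref{thm:attacks}.
\end{IEEEproof}

\section{Stable List Recovery for DFT Codes}
\label{sec:list}

This section is deterministic. Words and sets of positions are extended $N$-periodically to $\Z$, and $[x,x')$ denotes an interval of integers.

\subsection{A Local Uncertainty Principle}

A nonzero codeword vanishes at fewer than $K$ positions. The first lemma is a local and quantitative form of this fact, which looks only to the left of a given position.

\begin{lemma}
\label{lem:uncertainty}
Let $R<\sigma<1$ and $0<\kappa\le1$. There are a power of two $\Lambda=\Lambda(\sigma,\kappa)$ and a constant $s_0$ with the following property. Let $H\in\CC$ satisfy $\|H\|\le1$, and suppose that $|H(x)|\ge e^{-s}$ for some integers $x$ and $s\ge s_0$. Then for some $r\in\{s,2s,4s,\dots,\Lambda s\}$,
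\[
\big|\{i\in[x-r,x): |H(i)|\le e^{-\kappa r}\}\big|<\sigma r .
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:uncertainty}.
\end{IEEEproof}

Fix $\sigma\in(R,1)$, write $\Lambda_0=\Lambda(\sigma,1)$, and let $L\ge2\ln N$ be an integer. Since $N$ is large, $L$ exceeds each constant $s_0$ that we use. A set $S$ is \emph{thick} on an interval $W$ if every subinterval of $W$ of length $r\ge L$ contains at least $\sigma r$ elements of $S$. When no interval is named, $W=\Z$. The case $\kappa=1$ of Lemma~\ref{lem:uncertainty} gives at once the following prediction rule.

\begin{corollary}
\label{cor:predict}
Let $H\in\CC$ with $\|H\|\le1$, and let $s\ge L$ be an integer. If $|H|\le e^{-\Lambda_0s}$ on a set that is thick on $[x-\Lambda_0s,x)$, then $|H(x)|<e^{-s}$.
\end{corollary}

\subsection{Local List Recovery}

A \emph{list system} assigns $q$ complex numbers $e_{i,1},\dots,e_{i,q}$ to each position $i$, with repetitions allowed. Given a tolerance $\eta$, the \emph{pattern} $\pi_G(i)$ of a codeword $G$ is the least $a$ with $|G(i)-e_{i,a}|\le\eta$, or $0$ if there is none. We call $G$ \emph{$\eta$-consistent} on $W$ if the support of $\pi_G$ is thick on $W$. Again $W=\Z$ by default.

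There are exponentially many conceivable patterns. The next lemma shows that a small part of the pattern already locates the codeword.

\begin{lemma}
\label{lem:certificate}
For all $q$ and $0<\eps\le1$ there is $\kappa\in(0,1)$ with the following property. Let $W=[x-2r,x)$ with $\kappa r\ge L$, and let $\eta\le\lambda e^{-r}$. For every list system and every $G\in\CC$ there is a set $X\subseteq W$ with $|X|\le\eps r$ such that
\[
|G'(i)-G(i)|\le\lambda e^{-2\kappa r}\qquad\text{for all } i\in[x-r,x)
\]
whenever $G'\in\CC$ is $\eta$-consistent on $W$, $\|G'-G\|\le\lambda$, and $\pi_{G'}=\pi_G$ on $X$.
\end{lemma}

\begin{corollary}
\label{cor:cover}
For all $q$ and $\eps>0$ there is $\kappa\in(0,1)$ with the following property. Let $\kappa r\ge L$ and $\eta\le\lambda e^{-r}$. For every list system, the codewords of norm at most $\lambda/2$ that are $\eta$-consistent on $[x-2r,x)$ split into at most $e^{\eps r}$ classes, and two members of a class differ by at most $\lambda e^{-2\kappa r}$ on $[x-r,x)$.
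\end{corollary}

\begin{IEEEproof}
Both statements are proved in Appendix~\ref{app:certificate}.
\end{IEEEproof}

\subsection{Global List Recovery}

Corollary~\ref{cor:cover} gains only a factor $e^{-2\kappa r}$, where $\kappa$ is far smaller than $\eps$. Repeating it at every magnitude $\lambda$ would produce too many classes. A covering argument in the plane of positions and logarithmic magnitudes shows that few repetitions are needed.

\begin{theorem}
\label{thm:list}
For all $q$ and $\eps>0$ there is a constant $C\ge2$ such that the following holds when $2\ln N\le L\le N/C$. For every list system and every $\eta>0$, the $\eta$-consistent codewords split into at most $2^{\eps N}$ classes, each of diameter at most $e^{CL}\eta$ in the norm $\|\cdot\|$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:list}.
\end{IEEEproof}

\section{Decoding against Colluding Byzantine Workers}
\label{sec:decoding}

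In this section $\delta<\min\{1/2,1-R\}$. We fix constants $\sigma$ and $\delta_1$ with
\[
R<\sigma<1-\delta,\qquad \delta<\delta_1<\min\{1/2,1-\sigma\}.
\]

\subsection{From Attacks to Lists}

An error may depend on the identity of the worker who holds the position. Even for a fixed message, it can therefore take $A$ different values. Revealing part of $\psi$ reduces this number to a constant and leaves $B$ almost as random as before.

\begin{lemma}
\label{lem:groups}
For every $\eps>0$ there is $q$ such that every $c$-bit attack admits side information, conditionally on any value of which the following hold.
\begin{enumerate}
\item[(a)] There are $2^c$ fixed list systems with $q$ entries per position such that, in every outcome, one of them contains $E_i$ in its $i$th list for all $i$.
\item[(b)] If fixed weights $\omega_i\in[0,1]$ vanish outside $r$ positions and $0<\xi\le1$, then
\[
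\Prob\Big(\sum_{i\in B}\omega_i\ge\delta_1\sum_i\omega_i+\xi r\Big)\le e^{-\xi^2r/4}.
\]
\item[(c)] Each value of $B$ has probability at most $2^{\eps N}/\binom NA$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:groups}.
\end{IEEEproof}

Every interval of length at least $L$ splits into intervals with lengths between $L$ and $2L$. For $2L\le N$, part (b) and a union bound therefore give
\begin{equation}
\label{eq:thick}
\Prob(\Z_N\setminus B\text{ is not thick})\le N^2e^{-(1-\sigma-\delta_1)^2L/4}.
\end{equation}

Both decoders compare candidates through a truncated distance. For a set $I$ of positions, a level $\tau>0$ and a word $z$, put
\[
d_{I,\tau}(z)=\sum_{i\in I}\min\{1,|z_i|/\tau\}.
\]
Each summand is subadditive in $z$. For $w\in\CC$ and $\omega_i=\min\{1,|w(i)|/\tau\}$, we have
\begin{equation}
\label{eq:compare}
d_{I,\tau}(y-F-w)-d_{I,\tau}(y-F)\ \ge\ \sum_{i\in I}\omega_i-2\sum_{i\in I\cap B}\omega_i-\frac{2|I|\eta}{\tau},
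\end{equation}
because an honest position contributes at least $\omega_i-2\eta/\tau$ and a Byzantine position at least $-\omega_i$. Hence $F+w$ can compete with $F$ only if $B$ carries about half of the weight of $w$ or more.

\subsection{The Local Decoder}
\label{subsec:local}

Set $\xi=(1-2\delta_1)(1-\sigma)/12$. Take $q$ from Lemma~\ref{lem:groups} with $\eps=1$, take $\kappa$ from Corollary~\ref{cor:cover} with $\eps=\xi^2/8$, and let $\Lambda=\Lambda(\sigma,\kappa)$. For a constant $C_0\ge2$, put
\[
L=\lceil C_0(c+\ln N)\rceil,\qquad s=\lceil L/\kappa\rceil,\qquad \ell=3\Lambda_0\Lambda s,\qquad \mathcal R=\{s,2s,4s,\dots,\Lambda s\}.
\]
The decoder maintains an estimate $\hat F$ and a bound $\mu$ on its error. Each round halves $\mu$ by examining windows of $\ell$ positions.

\medskip
\noindent\textbf{Algorithm 1.} Start with $\hat F=0$, and let $\mu$ be the least number of the form $2^j\eta$, $j\in\Z$, that is at least $2^N(\|y\|_\infty+\eta)$. While $\mu\ge e^{\ell}\eta$, set $z=y-\hat F$ and $\lambda=6N\mu$, and perform the following steps.
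\begin{enumerate}
\item For each $x\in\Z_N$ and each $S\subseteq[x-\ell,x)$ that is thick on this interval, minimize
\[
\|G\|_2^2/\mu^2+\sum_{i\in S}|G(i)-z_i|^2/\eta^2
\]
over $G\in\CC$. If the minimum is at most $2N$, the minimizer is a \emph{candidate at $x$}.
\item For each $x$ and $r\in\mathcal R$, write $d_r=d_{I,\tau}$ with $I=[x-r,x)$ and $\tau=\lambda e^{-\kappa r}$. Choose a candidate $G_x$ at $x$ such that
\[
d_r(z-G_x)\le d_r(z-G)+6\xi r
\]
for all candidates $G$ at $x$ and all $r\in\mathcal R$. Declare failure if there is none.
\item Add to $\hat F$ the orthogonal projection of the word $(G_x(x))_{x\in\Z_N}$ onto the code, and halve $\mu$.
\end{enumerate}
When the loop ends, output $\hat F$.
\medskip

\begin{theorem}
\label{thm:local}
Let $\delta<\min\{1/2,1-R\}$.
\begin{enumerate}
\item[(a)] There are constants $C_0$ and $c_0>0$ such that, for $c\le c_0N$ and every $c$-bit attack, Algorithm~1 achieves
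\[
\|\hat F-F\|\le e^\ell\eta=2^{O(c)}N^{O(1)}\eta
\]
with probability at least $1-2^{-c}/N$. It uses $2^{O(c)}N^{O(1)}\log(2+\|y\|_\infty/\eta)$ real operations.
\item[(b)] If $\delta<(1-R)/2$, a simpler form of the algorithm attains the bounds stated for $c=0$ against attacks with any number of bits.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:local}.
\end{IEEEproof}

If $f$ has $M$ output entries, one can run Algorithm~1 on each of them with $c+\lceil\log_2M\rceil$ in place of $c$, provided this is at most $c_0N$. With probability at least $1-1/N$, every entry then loses $O(c+\log(MN))$ bits.

\subsection{The Global Decoder}

For a large budget, the decoder treats all positions at once. It fits a codeword to each thick set and returns, among the accurate fits, the one closest to $y$ in truncated distance.

\begin{theorem}
\label{thm:global}
Let $(1-R)/2<\delta<\min\{1/2,1-R\}$ and $\eps>0$. There is a decoder that uses $2^{O(N)}$ real operations and achieves $\|\hat F-F\|\le2^{O(N)}\eta$ with probability $1-2^{-\Omega(N)}$ against every attack with $c\le(\rho^*-\eps)N$ bits.
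\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:global}.
\end{IEEEproof}

\section{Matching Colluding Attacks}
\label{sec:attacks}

The attacks in this section work against every decoder. To prevent decoding altogether, the leader names a set of slightly more than $N-K$ positions, exactly half of which are Byzantine. The workers then add a codeword supported on that set. The cost of naming such a set is about $\rho^*N$ bits.

With fewer bits, the leader restricts the attack to a window of length proportional to $c$. A short window supports no nonzero codeword, but some codewords are exponentially small outside it. Their tails can be hidden in the precision noise.

\begin{lemma}
\label{lem:bump}
For every $\gamma\in(0,R]$ there are $a>0$ and $\ell_0$ with the following property. Let $W$ be an interval of $\ell$ positions with $\ell_0\le\ell\le N/2$, and let $T\subseteq W$ satisfy $|T|\ge(1-R+\gamma)\ell$. Then some $w\in\CC$ has $\|w\|\ge e^{a\ell}\eta$ and $|w(i)|\le\eta$ at every position $i\notin T$.
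\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:bump}.
\end{IEEEproof}

\begin{theorem}
\label{thm:attacks}
The precision loss obeys the following lower bounds.
\begin{enumerate}
\item[(a)] For every $\delta>0$, $\loss(0)=\Omega(\log N)$.
\item[(b)] If $\delta>\min\{1/2,1-R\}$, then $\loss(0)=\infty$.
\item[(c)] If $(1-R)/2<\delta<1/2$ and $c\le N$, then $\loss(c)=\Omega(c)$.
\item[(d)] If $(1-R)/2<\delta<1/2$ and $c\ge(\rho^*+\eps)N$ for a fixed $\eps>0$, then $\loss(c)=\infty$. This holds even without precision noise, and for every linear code of dimension $K$ in $\mathbb C^N$ that is known to the attackers.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:attacks}.
\end{IEEEproof}

\section{Discussion on Worker Redundancy}
\label{sec:discussion}

At constant rates and against $O(\log N)$ bits of collusion, Theorems~\ref{thm:local} and~\ref{thm:attacks} show that the required number of workers is
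\[
\max\{K+A,\ 2A\}
\]
to first order. As long as $A\le K$, a Byzantine worker thus costs one extra worker, as a straggler does. The second extra worker in the bound $K+2A$ of \cite{lcc,robust} pays for protection against coordination.

Take $R=1/2$ as an example. Minimum distance protects against any Byzantine fraction below $1/4$. Against $O(\log N)$ bits, Algorithm~1 protects against any fraction below $1/2$. For $\delta=1/3$, the threshold is
\[
\rho^*=h(1/3)-\tfrac12-\tfrac12h(1/6)\approx0.0933
\]
bits per worker.

The example also shows that a leader who knows the Byzantine positions needs very little bandwidth. The gain in redundancy is relevant when compromised workers are isolated from one another during a job, for instance when they run malicious code planted in advance. It requires a fresh secret assignment for each job. Finally, the constants in our upper bounds are very large, and we make no claim for block lengths as small as those simulated in \cite{robust}.

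\section{Summary and Future Directions}

For ALCC with a secret random assignment and constant rates, we have found the exact rate of collusion at which decoding fails. Below that rate, we have determined the optimal loss of precision up to a constant factor. The boundary values of $\delta$ and the range $c=(\rho^*+o(1))N$ are not settled here.

Three further problems remain. The first is to find the best constant in the loss $\Theta(c+\log N)$, together with a practical decoder. The second is to remove the factor $2^{O(c)}$ from the running time while keeping the same loss. The third is to charge the coalition also for telling the leader its positions. Our decoders remain valid in that model, but its threshold may be larger than $\rho^*$.

\appendices

\section{Proof of Lemma~\ref{lem:uncertainty}}
\label{app:uncertainty}

Put $\gamma=(\sigma-R)/8$ and $R_1=R+\gamma$, so that $K/N\le R_1<1$. Since $\CC$ is invariant under translation, we may take $x=0$.

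The entire function $H_1(z)=e^{\pi\iota(K-1)z/N}H(z)$ has the same modulus as $H$ on $\mathbb R$. A polynomial of degree less than $K$ that is bounded by $1$ on the unit circle is bounded by $\max\{1,|\zeta|\}^{K-1}$ at $\zeta$. Hence
\[
v(z)=\pi R_1|\im z|-\ln|H_1(z)|\ \ge\ 0\qquad(z\in\mathbb C).
\]
Let $\bar v(a,\nu)$ be the mean of $v$ on the circle with real centre $a$ and radius $\nu$. The mean of $\pi R_1|\im z|$ on this circle is $2R_1\nu$. Jensen's formula therefore reads
\begin{equation}
\label{eq:jensen}
\bar v(a,\nu)+\sum_{\zeta:\,H_1(\zeta)=0}\ln^+\frac{\nu}{|\zeta-a|}=2R_1\nu+v(a),
\end{equation}
with zeros counted by multiplicity.

\emph{Step 1: a bound over all scales.} Since $v(0)\le s$, \eqref{eq:jensen} gives $\bar v(0,s)\le3s$. The points with $|\im z|\ge s/2$ make up two thirds of the circle $|z|=s$, so one of them, $z_0$, has $v(z_0)\le5s$. In the half-plane containing $z_0$, the function $-v$ is the logarithm of the modulus of a bounded analytic function. It is thus at most the Poisson integral of its boundary values. Using $|a-z_0|^2\le2(a^2+s^2)$, we obtain
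\[
5s\ge\frac1\pi\int_{\mathbb R}\frac{|\im z_0|\,v(a)}{|a-z_0|^2}\,da\ge\frac{s}{4\pi}\int_{\mathbb R}\frac{v(a)}{a^2+s^2}\,da .
\]
Let $r$ range over $s,2s,4s,\dots$. For fixed $a$, the sum of $r^{-2}$ over those $r$ with $2r\ge|a|$ is at most
\[
\frac43\max\{s,|a|/2\}^{-2}\le\frac{20}{3(a^2+s^2)}.
\]
Consequently
\begin{equation}
\label{eq:budget}
\sum_r\frac1{r^2}\int_{-2r}^{2r}v(a)\,da\le\frac{400\pi}{3}<420 .
\end{equation}

\emph{Step 2: the cost of one scale.} Call $r$ \emph{bad} if at least $\sigma r$ integers $i\in[-r,0)$ have $v(i)\ge\kappa r$. For a bad $r$, consider the disjoint open discs of radius $1/2$ about these integers. We take $s_0$ large enough for the estimates below.

Suppose that at least $\gamma r$ of the discs contain no zero of $H_1$. In such a disc, $\pi/2-\ln|H_1|$ is nonnegative and harmonic, and it is at least $\kappa r$ at the centre $i$. Harnack's inequality gives $v(a)\ge\kappa r/3-\pi/2\ge\kappa r/4$ for real $a$ with $|a-i|\le1/4$. Hence $\int_{-2r}^{2r}v\ge\gamma\kappa r^2/8$.

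Otherwise, at least $(\sigma-\gamma)r=(R_1+6\gamma)r$ discs contain a zero. Take $\nu=\gamma r$, drop the nonnegative term $\bar v$ in \eqref{eq:jensen}, and integrate over $-r-\nu\le a\le\nu$. A zero in the disc about $i$ contributes at least
\[
\int_{i-\nu}^{i+\nu}\ln^+\frac{\nu}{|a-i|+1/2}\,da=2\nu-1-\ln(2\nu).
\]
Therefore
\begin{align*}
\int_{-2r}^{2r}v&\ge(R_1+6\gamma)\,r\,\big(2\nu-1-\ln(2\nu)\big)-2R_1\nu(r+2\nu)\\
&\ge8\gamma^2r^2-r\big(1+\ln(2r)\big)\ \ge\ \gamma^2r^2 .
\end{align*}

By \eqref{eq:budget}, at most $n=\lceil420/\min\{\gamma\kappa/8,\gamma^2\}\rceil$ scales are bad. With $\Lambda=2^n$, one of the $n+1$ scales $s,2s,\dots,\Lambda s$ is not bad. \hfill\IEEEQED

\section{Proofs of Lemma~\ref{lem:certificate} and Corollary~\ref{cor:cover}}
\label{app:certificate}

\emph{Proof of the lemma.} By scaling, assume $\lambda=1$. Put $J=\lceil4q/\eps\rceil$ and $\kappa=\eps(2\Lambda_0)^{-J}/4$, and define
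\[
n_j=(2\Lambda_0)^j\lceil\kappa r\rceil,\qquad \tau_j=\tfrac12e^{-n_j}\qquad(0\le j\le J).
\]
Then $n_0\ge L\ge2$ and $n_J\le\eps r/2$, and so $\eta\le e^{-r}\le\tau_J$.

There are $2qr$ residuals $|G(i)-e_{i,a}|$ with $i\in W$, and the $J$ bands $(\tau_{j+1},\tau_j]$ are disjoint. Fix $j<J$ whose band contains at most $\eps r/2$ residuals. Let $X$ consist of the positions of these residuals and the first $n_J$ integers of $W$. Then $|X|\le\eps r$.

Let $G'$ be as in the statement. Put $H=G'-G$, and let $S$ be the support of $\pi_{G'}$ in $W$. We claim that
\begin{equation}
\label{eq:induct}
|H(i)|\le e^{-n_{j+1}}\qquad\text{for all } i\in S .
\end{equation}
We argue by induction from left to right. Let $i\in S$ and $a=\pi_{G'}(i)$.

If $i\in X$, then $\pi_G(i)=a$, and so $|H(i)|\le2\eta\le e^{-n_{j+1}}$.

If $i\notin X$, then the $n_{j+1}=\Lambda_0\cdot2n_j$ integers before $i$ lie in $W$. The induction hypothesis and Corollary~\ref{cor:predict} give $|H(i)|<e^{-2n_j}$. Hence
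\[
|G(i)-e_{i,a}|\le e^{-2n_j}+\eta\le2e^{-2n_j}\le\tau_j .
\]
Since $i\notin X$, this residual is outside the chosen band, so it is at most $\tau_{j+1}$. Thus $|H(i)|\le\tau_{j+1}+\eta\le e^{-n_{j+1}}$, which proves \eqref{eq:induct}.

Every $i\in[x-r,x)$ is preceded by at least $r\ge n_{j+1}$ integers of $W$. One more use of Corollary~\ref{cor:predict} gives $|H(i)|<e^{-2n_j}\le e^{-2\kappa r}$. \hfill\IEEEQED

\emph{Proof of the corollary.} Apply the lemma with a small $\eps'$ in place of $\eps$. Label each codeword $G$ by its set $X$ together with the restriction of $\pi_G$ to $X$. The number of labels is at most $2^{2rh(\eps'/2)}(q+1)^{\eps'r}$, which is at most $e^{\eps r}$ when $\eps'$ is small. Two codewords of norm at most $\lambda/2$ are within $\lambda$ of each other, so the lemma applies to any two consistent ones with the same label. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:list}}
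\label{app:list}

Put $\theta=(\sigma-R)/2$. Take $\kappa$ from Lemma~\ref{lem:certificate} for a small parameter $\eps'$, to be fixed below. Set
\[
\Lambda=\Lambda(\sigma-\theta,\kappa),\qquad s=\lceil L/\kappa\rceil,\qquad C=10\Lambda/\kappa .
\]
Then $5\Lambda s\le CL\le N$.

\emph{Step 1: the classes.} To a codeword $G$ attach the points $(i,\ln|G(i)-e_{i,a}|)$ of $\Z_N\times\mathbb R$, omitting zero residuals. There are at most $qN$ of them. For $x\in\Z_N$, $u\in\mathbb R$ and $r\in\{s,2s,4s,\dots,\Lambda s\}$, define the box
\[
Q(x,u,r)=\{i\in\Z_N:\operatorname{dist}(i,x)\le r\}\times[u-2\kappa r,\,u+2\kappa r],
\]
where the distance is cyclic. Call a box \emph{heavy} if it contains at least $\theta r$ of the points.

Go through the values of $r$ in decreasing order. For each, keep selecting heavy boxes disjoint from all those selected so far, for as long as this is possible. The radii of the selected boxes sum to at most $qN/\theta$, so the process ends. Every heavy box meets a selected box of at least its own radius.

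For a selected box $Q(x',u',r')$, put $\lambda=e^{u'+4\kappa r'}$. If $\eta\le\lambda e^{-5r'}$, apply Lemma~\ref{lem:certificate} to $G$ with this $\lambda$ and with $5r'$ in place of $r$. Place the window so that its right half contains all integers within $2r'$ of $x'$. Let $X(G)\subseteq\Z_N$ be the union, modulo $N$, of the sets obtained. Then $|X(G)|\le\eps''N$, where $\eps''=5\eps'q/\theta$.

Label $G$ by $X(G)$ and the restriction of $\pi_G$ to $X(G)$. For small $\eps'$, the number of labels is at most $2^{h(\eps'')N}(q+1)^{\eps''N}\le2^{\eps N}$. The classes are the sets of consistent codewords with a common label.

\emph{Step 2: the diameter.} Let $G$ and $G'$ lie in one class, and put $H=G'-G$. Suppose that $\|H\|=e^u>e^{CL}\eta$, so that
\begin{equation}
\label{eq:etasmall}
\eta<e^{u-5\Lambda s}.
\end{equation}
By \eqref{eq:norms}, some position $x$ has $|H(x)|\ge e^u/\sqrt N\ge e^{u-s}$. Lemma~\ref{lem:uncertainty} gives a scale $r$ for which fewer than $(\sigma-\theta)r$ positions of $[x-r,x)$ satisfy $|H(i)|\le e^{u-\kappa r}$. The support of $\pi_{G'}$ is thick. Hence at least $\theta r$ positions of this interval satisfy both $\pi_{G'}(i)\ne0$ and $e^{u-\kappa r}<|H(i)|\le e^u$.

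At such a position, let $a=\pi_{G'}(i)$. The residual $|G(i)-e_{i,a}|$ differs from $|H(i)|$ by at most $\eta$. By \eqref{eq:etasmall}, it lies between $e^{u-2\kappa r}$ and $e^{u+2\kappa r}$. Thus $Q(x,u,r)$ is heavy for $G$.

This box meets a selected box $Q(x',u',r')$ with $r'\ge r$. Then $\operatorname{dist}(x,x')\le2r'$ and $|u-u'|\le4\kappa r'$. The level $\lambda$ of the selected box therefore satisfies $e^u\le\lambda\le e^{u+8\kappa r'}$. By \eqref{eq:etasmall} we have $\eta\le\lambda e^{-5r'}$, so this box contributed to $X(G)$. Since $\pi_{G'}=\pi_G$ on $X(G)$, Lemma~\ref{lem:certificate} yields
\[
|H(x)|\le\lambda e^{-10\kappa r'}\le e^{u-2\kappa r'}\le e^{u-2L}<e^u/\sqrt N .
\]
This contradicts the choice of $x$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:groups}}
\label{app:groups}

Let $n$ be a large constant. Split the workers into $\lfloor N/n\rfloor$ groups, spreading the Byzantine workers as evenly as possible, and likewise the honest ones. Group $g$ has $n_g\in[n-2,n+3]$ members, of which $a_g$ are Byzantine, and $a_g/n_g=\delta+O(1/n)$. For large $n$, all these ratios are at most $\delta_1$.

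The side information consists of the seed and, for each position $i$, the group of $\psi(i)$. Given it, the assignments within the groups are independent and uniform. Thus $B$ is a union of independent uniform $a_g$-subsets of the position sets of the groups.

(a) Fix a message $m$. At position $i$, list $0$ and the error that each Byzantine member of the group of $i$ would add at position $i$ on receiving $m$. This needs at most $q=n+4$ entries. The system belonging to the actual message contains all the actual errors.

(b) Let $\theta=\xi/2$. In group $g$, Maclaurin's inequality for elementary symmetric means gives
\[
\mathbb E\prod_{i\in B\cap g}e^{\theta\omega_i}\le\Big(\frac1{n_g}\sum_{i\in g}e^{\theta\omega_i}\Big)^{a_g}\le\exp\Big(\delta_1\sum_{i\in g}(e^{\theta\omega_i}-1)\Big),
\]
where $i$ ranges over the positions of the group. Since $e^u-1\le u+u^2$ on $[0,1]$, the product over the groups is at most $\exp(\theta\delta_1\sum_i\omega_i+\theta^2r)$. Markov's inequality bounds the probability by $e^{\theta^2r-\theta\xi r}=e^{-\xi^2r/4}$.

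(c) The set $B$ is uniform over
\[
\prod_g\binom{n_g}{a_g}\ge\prod_g\frac{2^{n_gh(a_g/n_g)}}{n_g+1}\ge2^{(h(\delta)-\eps/2)N}\ge2^{-\eps N}\binom NA
\]
values, provided that $n$ is large. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}

Steps 1 to 4 prove part (a). We fix $C_0$ in Step 1, and then choose $c_0$ so that $\ell\le N$ whenever $c\le c_0N$. Put $\eta'=3N\eta$. Every level $\lambda$ used by the algorithm lies in the set
\[
\mathcal L=\{\lambda=6N\eta\,2^j:\ j\in\Z,\ \eta'\le\lambda e^{-\ell}\}.
\]
For $r\in\mathcal R$, note that $3r\le\ell$ and $e^{-\kappa r}\le N^{-2}\le\xi/2$.

\emph{Step 1: a good event.} Condition on the side information of Lemma~\ref{lem:groups}. Let $\mathcal E$ be the event that $\Z_N\setminus B$ is thick and that
\begin{equation}
\label{eq:good}
\sum_{i\in B\cap[x-r,x)}\omega_i\le\delta_1\sum_{i\in[x-r,x)}\omega_i+2\xi r,\qquad\text{where }\ \omega_i=\min\Big\{1,\frac{|w(i)|}{\lambda e^{-\kappa r}}\Big\}.
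\end{equation}
Here \eqref{eq:good} is required for all $x\in\Z_N$, $r\in\mathcal R$ and $\lambda\in\mathcal L$, and for all $w\in\CC$ with $\|w\|\le\lambda/2$ that are $\eta'$-consistent on $[x-2r,x)$ with one of the $2^c$ list systems.

Fix a list system and $x,r,\lambda$. Choose one representative from each class of Corollary~\ref{cor:cover}. By Lemma~\ref{lem:groups}(b), all representatives satisfy \eqref{eq:good} with $\xi r$ in place of $2\xi r$, except with probability $e^{\xi^2r/8}e^{-\xi^2r/4}\le e^{-\xi^2L/8}$. Within a class, each weight $\omega_i$ varies by at most $e^{-\kappa r}\le\xi$. So \eqref{eq:good} then holds for all admissible $w$.

The set $\mathcal L$ is infinite, but few levels need separate treatment. Call $\lambda$ \emph{active} if some list entry at a position of $[x-2r,x)$ has modulus between $\lambda e^{-2r}$ and $\lambda$. At most $2qr(3r+1)\le8qN^2$ levels are active.

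Suppose that $\lambda$ is not active. An entry matched by $w$ has modulus at most $\lambda/2+\eta'\le\lambda$, and hence less than $\lambda e^{-2r}$. At such a position $|w(i)|\le2\lambda e^{-2r}\le\lambda e^{-r}$. Thus $w/\lambda$ has norm at most $1/2$ and is $e^{-r}$-consistent with the all-zero lists. The weights depend only on $w/\lambda$. So a single further application of the covering argument, to the all-zero lists at level $1$, handles all inactive levels.

Together with \eqref{eq:thick}, this gives
\[
\Prob(\mathcal E^c)\le2^cN|\mathcal R|(8qN^2+1)e^{-\xi^2L/8}+N^2e^{-(1-\sigma-\delta_1)^2L/4}\le2^{-c}/N
\]
for large $C_0$. From now on we assume $\mathcal E$.

\emph{Step 2: the candidates.} We show by induction that $F'=F-\hat F$ satisfies $\|F'\|\le\mu$ throughout. At the start, this follows from \eqref{eq:crude} applied to the honest positions.

Consider one round and one position $x$, and note that $z-F'=y-F$. A candidate $G$ arising from $S$ has $\|G\|\le\sqrt2N\mu$ by \eqref{eq:norms}, and $|G(i)-z_i|\le\sqrt{2N}\eta$ on $S$. Hence $w=G-F'$ satisfies
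\begin{equation}
\label{eq:cand}
\|w\|\le\lambda/2,\qquad|w(i)-E_i|\le\eta'\quad(i\in S).
\end{equation}
Thus \eqref{eq:good} applies to $w$. Inserting it into \eqref{eq:compare}, and using $\eta/(\lambda e^{-\kappa r})\le e^{-\kappa r}\le\xi/2$, gives
\begin{equation}
\label{eq:lossgap}
d_r(z-G)\ge d_r(z-F')+(1-2\delta_1)\,d_r(G-F')-5\xi r\qquad(r\in\mathcal R).
\end{equation}

The set $S^*=[x-\ell,x)\setminus B$ is thick on its interval, and $F'$ has objective value at most $N+1$ for it. So $S^*$ produces a candidate $G^*$. By \eqref{eq:cand}, $|G^*-F'|\le\eta'\le\lambda e^{-\ell}$ on $S^*$. Corollary~\ref{cor:predict}, with $2\Lambda s$ in place of $s$, gives $|G^*-F'|\le\lambda e^{-2\Lambda s}$ on $[x-\Lambda s,x)$. Therefore $d_r(G^*-F')\le re^{-\kappa r}\le\xi r$. Combining this with \eqref{eq:lossgap}, every candidate $G$ satisfies
\begin{equation}
\label{eq:winner}
d_r(z-G)\ge d_r(z-G^*)+(1-2\delta_1)\,d_r(G-F')-6\xi r\qquad(r\in\mathcal R).
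\end{equation}

\emph{Step 3: the selection.} By \eqref{eq:winner}, $G^*$ passes the test in step 2 of the algorithm, so no failure is declared. If $G_x$ is any candidate that passes, then comparing it with $G^*$ in \eqref{eq:winner} gives
\[
d_r(G_x-F')\le\frac{12\xi r}{1-2\delta_1}=(1-\sigma)r\qquad(r\in\mathcal R).
\]
So, for every $r\in\mathcal R$, at least $\sigma r$ positions of $[x-r,x)$ have $|G_x-F'|\le\lambda e^{-\kappa r}$. Lemma~\ref{lem:uncertainty}, applied to $(G_x-F')/\lambda$, forces
\begin{equation}
\label{eq:pointwise}
|G_x(x)-F'(x)|<\lambda e^{-s}\le6\mu/N .
\end{equation}
Orthogonal projection does not increase $\|\cdot\|_2$. By \eqref{eq:norms}, the updated estimate has error at most $6\mu/\sqrt N\le\mu/2$. This completes the induction, and the final error is below $e^\ell\eta$.

\emph{Step 4: the cost.} There are $O(N+\log(2+\|y\|_\infty/\eta))$ rounds. Each solves at most $N2^\ell$ regularized least-squares problems and compares the results. Since $\ell=O(c+\log N)$, part (a) follows.

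\emph{Part (b).} Choose $\sigma$ with $(1+R)/2<\sigma<1-\delta$, and $\delta_1$ accordingly. Take $s=L=\lceil C_0\ln N\rceil$ and $\ell=\Lambda(2\sigma-1,1)L$, and in step 2 of the algorithm let $G_x$ be any candidate. For large $C_0$, \eqref{eq:thick} shows that $\Z_N\setminus B$ is thick with probability at least $1-1/N$. On this event candidates exist, as in Step 2 above.

If $G_x$ arises from $S$, then $S\setminus B$ is thick on $[x-\ell,x)$ with density $2\sigma-1>R$ in place of $\sigma$. By \eqref{eq:cand}, $|G_x-F'|\le\lambda e^{-\ell}$ on this set, whatever the errors are. Corollary~\ref{cor:predict} for this density gives \eqref{eq:pointwise}, and the proof ends as before. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:global}}
\label{app:global}

\emph{Step 1: a large-deviation bound.} For a uniformly random $A$-subset $B$, we claim that
\begin{equation}
\label{eq:ld}
\Prob\big(2|B\cap T|\ge|T|-1\big)\le2^{-\rho^*N+o(N)}
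\end{equation}
uniformly over fixed sets $T$ with $|T|>N-K$.

Each possible value of $|B\cap T|$ determines the joint law of the indicators $U$ of $B$ and $V$ of $T$ at a uniform position. By Stirling's formula, that value has probability $2^{-NI(U;V)+O(\log N)}$. Mutual information is continuous on the compact set of joint laws. It therefore suffices to show that $I(U;V)\ge\rho^*$ whenever
\[
\Prob(U=1)=\delta,\qquad\Prob(V=1)\ge1-R,\qquad\Prob(U=1\mid V=1)\ge1/2 .
\]
Use an independent coin to change $V$ from $0$ to $1$, with a bias that brings $\Prob(U=1\mid V=1)$ to exactly $1/2$. Such a bias exists because $\delta<1/2$. Then use another coin to change $V$ from $1$ to $0$, so that $\Prob(V=1)=1-R$. The second change keeps the conditional probability at $1/2$. The resulting pair has mutual information $\rho^*$, and the data-processing inequality proves the claim.

\emph{Step 2: the decoder.} Take $q$ from Lemma~\ref{lem:groups} and then $C$ from Theorem~\ref{thm:list}, both with $\eps/4$ in place of $\eps$. Put
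\[
L=\lfloor N/C\rfloor,\qquad\eta'=3N\eta,\qquad\tau=4Ne^N\eta',\qquad d=d_{\Z_N,\tau}.
\]
For every thick $S\subseteq\Z_N$, compute a least-squares fit $G\in\CC$ to $y$ on $S$. Keep it if $|G(i)-y_i|\le\sqrt N\eta$ for all $i\in S$. Output a kept fit $\hat F$ that minimizes $d(y-\hat F)$. This takes $2^{O(N)}$ operations.

\emph{Step 3: the analysis.} Condition on the side information of Lemma~\ref{lem:groups}. For each of the $2^c$ list systems, split the $\eta'$-consistent codewords as in Theorem~\ref{thm:list}, and fix a representative of each class. There are at most $2^{c+\eps N/4}$ representatives, and each class has diameter at most $e^N\eta'$.

By \eqref{eq:thick}, the honest set is thick with probability $1-2^{-\Omega(N)}$. In that case its fit $G^*$ is kept. By \eqref{eq:crude} we have $\|G^*-F\|\le2^N\eta'$, so $d(G^*-F)\le1/4$. The codeword $\hat F-F$ is $\eta'$-consistent with the list system of the actual message. Let $w$ be its representative. Then $d(\hat F-F-w)\le1/4$, and hence
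\[
d(y-F-w)\le d(y-\hat F)+\tfrac14\le d(y-G^*)+\tfrac14\le d(y-F)+\tfrac12 .
\]
With $\omega_i=\min\{1,|w(i)|/\tau\}$, inequality \eqref{eq:compare} now gives
\begin{equation}
\label{eq:half}
\sum_i\omega_i-2\sum_{i\in B}\omega_i\le1 .
\end{equation}

Suppose that $\|w\|>2^N\tau$. By \eqref{eq:crude}, $\omega_i=1$ at more than $N-K$ positions. The vector $\omega$ is the average, over $0<u\le1$, of the indicators of the sets $T_u=\{i:\omega_i\ge u\}$. There are at most $N$ distinct such sets, and all have more than $N-K$ elements. By \eqref{eq:half}, one of them satisfies $2|B\cap T_u|\ge|T_u|-1$.

These sets depend only on the representative $w$. By \eqref{eq:ld} and Lemma~\ref{lem:groups}(c), the probability that any representative of norm above $2^N\tau$ has such a set is at most
\[
2^{c+\eps N/4}\cdot N\cdot2^{\eps N/4}\cdot2^{-\rho^*N+o(N)}\le2^{-\eps N/3}.
\]
Outside the two failure events, $\|\hat F-F\|\le2^N\tau+e^N\eta'=2^{O(N)}\eta$. \hfill\IEEEQED

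\section{Proof of Lemma~\ref{lem:bump}}
\label{app:bump}

Degrees here refer to the variable $e^{-2\pi\iota x/N}$. Put
\[
\phi_n(x)=\frac1n\sum_{j=0}^{n-1}e^{-2\pi\iota jx/N},\qquad\text{so that}\qquad|\phi_n(x)|\le\min\Big\{1,\frac{N}{2n\operatorname{dist}(x,N\Z)}\Big\}
\]
for real $x$. Let $K_1=\lceil(R-\gamma/4)N\rceil$, $n_1=\lceil8N/(\gamma\ell)\rceil$ and $n_2=\lfloor\gamma^2\ell/64\rfloor$. The function $\chi=\phi_{K_1}\phi_{n_1}^{n_2}$ has degree less than $K_1+\gamma N/8\le K$, so all its real translates lie in $\CC$. It equals $1$ at $0$ and vanishes at the other nodes $x_j=jN/K_1$, $0<j<K_1$. Moreover, $|\chi(x)|\le2^{-n_2}$ when $\operatorname{dist}(x,N\Z)\ge\gamma\ell/8$.

Consider the nodes that lie in the arc spanned by $W$ and are at distance at least $\gamma\ell/8$ from every position outside $W$. For large $\ell$, their number is at most $\ell$ and at least
\[
(1-\gamma/4)(R-\gamma/4)\ell-1>(R-\gamma)\ell\ge|W\setminus T| .
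\]
Hence some nontrivial combination $w(x)=\sum_jc_j\chi(x-x_j)$ over these nodes vanishes on $W\setminus T$. Normalize it so that $\max_j|c_j|=1$. Since $w(x_j)=c_j$, we have $\|w\|\ge1$. At every position outside $W$ we have $|w|\le\ell2^{-n_2}$. Multiplying $w$ by $2^{n_2}\eta/\ell$ proves the lemma. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:attacks}}
\label{app:attacks}

\emph{A coupling argument.} In each part we describe two runs. Their sets of Byzantine positions, $B$ and $B'$, are each uniform among the sets of a fixed size at most $A$. Each is independent of the seed of its own run. We draw the sets and seeds independently of a common $\psi$. Then the worker set $\psi(B)$ and its seed are independent of $\psi$, and the same holds in the second run. So each run is a mixture of attacks allowed by Definition~\ref{def:attack}.

We also construct a bounded random codeword $w$, determined by the sets and seeds, with the following property. For every $F$, the first run with codeword $F$ and the second run with codeword $F+w$ produce the same word $y$. We claim that
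\begin{equation}
\label{eq:lecam}
\Prob\big(\|w\|>2^{b+1}\eta\big)\ge\tfrac9{10}\quad\Longrightarrow\quad\loss(c)\ge b .
\end{equation}
Suppose that a decoder attains accuracy $2^b\eta$ with probability $2/3$ against every $c$-bit attack. Draw $F$ independently and uniformly from a ball in $\CC$. As the radius grows, the joint law of $F+w$ and all the other randomness approaches, in total variation, the joint law of $F$ and that randomness. So the decoder succeeds in each run with probability at least $2/3-o(1)$, and in both with probability at least $1/3-o(1)$. Its output is the same in the two runs, so it can succeed in both only if $\|w\|\le2^{b+1}\eta$. This proves \eqref{eq:lecam}.

\emph{Part (a).} Take $B'=B$, and let every Byzantine worker return $0$. Let $w$ be any codeword, depending on $B$, with $|w|\le\eta$ outside $B$. In the first run, the noise equals $w$ outside $B$ and $0$ on $B$. The second run has no noise. The received words then coincide.

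Put $\ell=\lfloor\ln N/(2\ln(2/\delta))\rfloor$, and inspect $\lfloor\delta N/(4\ell)\rfloor$ disjoint intervals of length $\ell$ one after another. Given the earlier ones, each lies inside $B$ with probability at least $(\delta/2)^\ell\ge N^{-1/2}$. With probability $1-o(1)$, some interval $W$ therefore lies inside $B$. Take $w$ from Lemma~\ref{lem:bump} with $T=W$ and $\gamma=R$, or $w=0$ if there is no such interval. Then \eqref{eq:lecam} gives $\loss(0)=\Omega(\log N)$.

\emph{Part (b).} If $\delta>1-R$, there are fewer than $K$ honest positions. Use the runs of part (a) with a nonzero codeword $w$ that vanishes on these positions, scaled to any desired norm.

If $\delta>1/2$, let $B$ be a uniform set of size $\lceil N/2\rceil$ and let $B'$ be its complement. Let $w$ be a constant of any desired size. The workers in $B$ add $w$ in the first run, and the workers in $B'$ subtract $w$ in the second. Neither run has noise, and both produce $F+w\mathbf 1_B$.

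\emph{Part (c).} By part (a), we may assume that $c$ exceeds a large constant. Let $(B,B')$ be a uniform pair of disjoint $A$-sets. Fix an interval $W$ of $\ell=\lfloor c/2\rfloor$ positions, and put $T=(B\cup B')\cap W$ and $\gamma=(2\delta-1+R)/2$. By Chebyshev's inequality, $|T|\ge(1-R+\gamma)\ell$ with probability at least $9/10$. In that case let $w=w_T$ come from Lemma~\ref{lem:bump}. Otherwise let $w=0$.

In each run, the leader knows the actual Byzantine set and uses the seed to sample the other set from its conditional law. It broadcasts $T$, which takes $\ell\le c$ bits. In the first run, the workers in $B$ add $w$, and the noise equals $w$ outside $B\cup B'$ and $0$ elsewhere. In the second run, the workers in $B'$ subtract $w$, and there is no noise. Both received words equal $F$ on $B'$ and $F+w$ elsewhere. Now \eqref{eq:lecam} gives $\loss(c)=\Omega(c)$.

\emph{Part (d).} Put $n=\lceil(N-K+1)/2\rceil$. In any linear code of dimension $K$, every set $T$ of $2n$ positions supports a nonzero codeword $w_T$. Fix these codewords, with any desired norm.

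The seed lists $2^c$ independent uniform $2n$-sets. The leader broadcasts the index of the first set $T$ with $|T\cap B|=n$. The last index is not used for a set and signals that none was found. For every $B$, a given set qualifies with probability
\[
\binom{2n}{n}\binom{N-2n}{A-n}\Big/\binom NA=2^{-\rho^*N+o(N)} .
\]
Since $c\ge(\rho^*+\eps)N$, the leader succeeds with probability $1-o(1)$.

Given success, $(B,T)$ is uniform over the pairs with $|B\cap T|=n$. Taking the symmetric difference, $(B\triangle T,T)$ has the same law. We can therefore couple two runs so that they succeed together, with the same $T$ and with $B'=B\triangle T$. On success put $w=w_T$, and on failure put $w=0$. The workers in $B$ add $w$ in the first run, and the workers in $B'$ subtract $w$ in the second. Neither run has noise, and both produce $F+w\mathbf 1_B$. Since the norm of $w_T$ is arbitrary, \eqref{eq:lecam} gives $\loss(c)=\infty$. \hfill\IEEEQED

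\end{document}
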